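# Linear Time-Invariant Stabilization of Systems with White Random Modes Is ∃ℝ-Complete: Application to Control over Lossy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems whose matrices form an unobserved i.i.d. sequence are considered. Deciding whether such a system can be stabilized in mean square by linear time-invariant output feedback of unrestricted order is shown to be complete for the existential theory of the reals. Hardness already holds for a deterministic plant with one unstable pole, which receives fixed linear combinations of the commands over independent lossy links without acknowledgments. If every link carries its own command, the problem is still strongly NP-hard. In that case, with the pole as part of the input, the critical loss probability is NP-hard to approximate within any constant factor. The hardness proofs rest on an exact stabilizability criterion for a family of plants, which also covers time-varying linear controllers. The criterion yields a stabilizable three-state plant on which the classical coupled Riccati iteration, started from zero, does not converge.

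## I. Introduction

Systems with white random coefficients describe packet losses, fading channels, intermittent faults and signal-dependent noise. Their state-feedback theory goes back to [1], and stabilizability by state feedback is a linear matrix inequality [2]. Linear minimum mean squared error (LMMSE) estimation is also well understood [3].

Sigalov, Michaeli and Oshman [4] derived the LMMSE filter for a system in which the estimate is fed back through random matrices. They take the feedback as given. The designer of such a loop must first know whether any choice of filter and gain makes it stable.

For deterministic matrices, the separation principle reduces this question to two rank tests. For random matrices, the control affects the estimation error and separation fails. De Koning [5] called the desired property *compensatability* and proposed to test it, and to design the controller, by iterating four coupled Riccati equations. This method remains the reference point for later algorithms, and its convergence is quoted as established [6].

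In this paper we determine the complexity of compensatability: it is ∃ℝ-complete. The problem is thus exactly as hard as deciding whether an arbitrary system of polynomial equations has a real solution. It remains NP-hard in the standard model of a deterministic plant with lossy actuator links. We also give a three-state counterexample to the convergence of the coupled Riccati iteration. All the results concern linear controllers.

Section II gives the model, the main theorem and related work. The theorem is proved in Sec. III. Lossy actuator links and the Riccati iteration are treated in Sec. IV, and Sec. V concludes.

## II. System Model and Related Work

The system is

$$
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=H_kx_k+v_k, \tag{1}
$$

with $x_k\in\mathbb R^n$. The modes $(A_k,B_k,H_k)$ are i.i.d., with mean $(A,B,H)$ and finite second moments. The matrices within a mode may be correlated. The noises are i.i.d. with zero mean and identity covariance, and are independent of each other and of the modes. The controller sees only the measurements.

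A *compensator* is a system of any finite order of the form

$$
\zeta_{k+1}=F\zeta_k+Ky_k,\qquad u_k=L\zeta_k. \tag{2}
$$

Its closed-loop matrix and second-moment operator are

$$
\Phi_k=\begin{pmatrix}A_k&B_kL\\KH_k&F\end{pmatrix},\qquad \mathcal T(X)=\mathbb E[\Phi_kX\Phi_k^\top].
$$

The compensator is *stabilizing* if $\mathcal T$ has spectral radius less than one. Equivalently, when $w=v=0$, the closed-loop state tends to zero in mean square from every initial condition. The system is *compensatable* if it has a stabilizing compensator. An instance of the decision problem lists the first and second moments of the mode, which are assumed rational.

We also consider general linear controllers

$$
u_k=\sum_{0\le j<k}D_{k,j}y_j, \tag{3}
$$

with deterministic $D_{k,j}$. These include every gain schedule applied to the LMMSE predictor with a zero-mean prior. The system is *linearly stabilizable* if some controller (3) gives $\sum_k\mathbb E\|x_k\|^2<\infty$ for every deterministic $x_0$ when $w=v=0$. Compensatability implies linear stabilizability.

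As in [5], [6], the controllers are strictly causal. Our hardness results carry over to controllers that use $y_k$ at time $k$, as in [4], by adding a unit delay to each plant output.

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE; see [7].

**Theorem 1.** *Compensatability is ∃ℝ-complete. It remains so when $A_k=A$ and $H_k=H$ are deterministic, $A$ has a simple eigenvalue $2$ and no other nonzero eigenvalue, and*

$$
B_k=B'\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{m,k})B'',
$$

*where $B',B''$ are rational matrices and the $\gamma_{t,k}$ are independent and uniform on $\{0,1\}$. Linear stabilizability is ∃ℝ-hard for the same class.*

Coupled Riccati equations for this problem were derived in [8] and [5]. For independent scalar noises, [9] and [10] express stability through a mean-square small-gain condition. The resulting synthesis problem is convex for fixed scalings, but not jointly in the scalings and the controller. Exact conditions are known for special plants, including single-input single-output, triangularly decoupled and minimum-phase ones [11], [12]. For packet losses, acknowledgments restore separation [13].

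Known hardness results for deterministic plants restrict the controller. Bounded static gains are treated in [14], and unrestricted static output feedback was recently shown to be NP-hard [15], [16]. That difficulty disappears when a controller of order $n$ is allowed. Theorem 1 places no restriction on the order, structure or gain of the compensator. We know of no earlier hardness result for this problem.

The proof borrows three ideas. Replacing a controller by a filter followed by a regression gain is familiar from covariance control [17]. Lemma 3 uses an elementary analogue of the fact that matrices near the identity are separable [18]. Repeated squaring is a standard device for passing from equations to strict inequalities [7].

## III. The Complexity of Compensation

We first show that order $n$ suffices, which places the problem in ∃ℝ. We then solve a family of plants exactly and encode polynomial equations in it.

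### A. Reduction to the LMMSE Estimate

**Lemma 1.** *Suppose that, for a compensator (2), some $X\succeq0$ satisfies*

$$
X\succeq\mathcal T(X)+Z,\qquad Z=\operatorname{diag}(I,KK^\top). \tag{4}
$$

*Then its restriction to the reachable subspace $\mathcal R$ of $(F,K)$ is stabilizing and has the same product $LK$.*

*Proof.* The partial sums of $X_\infty=\sum_{j\ge0}\mathcal T^j(Z)$ are bounded by $X$. The series therefore converges, and $\mathcal T^j(X_\infty)\to0$.

Let $\Phi=\mathbb E[\Phi_k]$. Since $\mathcal T(Y)\succeq\Phi Y\Phi^\top$ for $Y\succeq0$, the range of $X_\infty$ contains the smallest $\Phi$-invariant subspace containing the range of $Z$. That subspace is $\mathbb R^n\times\mathcal R$, and it is invariant under every $\Phi_k$. Each vector $e$ in it satisfies $ee^\top\preceq cX_\infty$ for some $c$, so $\mathcal T^j(ee^\top)\to0$. The product $LK$ is unchanged because $\mathcal R$ contains the range of $K$. ∎

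**Lemma 2.** *A compensatable system has a stabilizing compensator of order $n$.*

*Proof.* Run a stabilizing compensator in its stationary regime, with $k\in\mathbb Z$. Let $\mathcal H_k$ be the closed linear span of the entries of $\zeta_j$ and $y_{j-1}$ for $j\le k$. Let $\hat x_k$ be the projection of $x_k$ on $\mathcal H_k$.

The entries of $u_k$ lie in $\mathcal H_k$, and $\mathcal H_{k+1}$ is spanned by $\mathcal H_k$ and $y_k$. The projections of $x_{k+1}$ and $y_k$ on $\mathcal H_k$ are $A\hat x_k+Bu_k$ and $H\hat x_k$. The LMMSE update therefore reads

$$
\hat x_{k+1}=A\hat x_k+Bu_k+K'(y_k-H\hat x_k),
$$

where $K'$ is constant by stationarity.

Regress $u_k$ on $\hat x_k$, writing $u_k=L'\hat x_k+\delta_k$. The residual $\delta_k$ is orthogonal to $\hat x_k$. It lies in $\mathcal H_k$, so it is also orthogonal to $x_k-\hat x_k$. Let $\Phi_k'$ be the closed-loop matrix of the compensator $(A+BL'-K'H,K',L')$. Then

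$$
\begin{pmatrix}x_{k+1}\\\hat x_{k+1}\end{pmatrix}
=\Phi'_k\begin{pmatrix}x_k\\\hat x_k\end{pmatrix}
+\begin{pmatrix}B_k\\B\end{pmatrix}\delta_k
+\begin{pmatrix}w_k\\K'v_k\end{pmatrix}.
$$

The mode is independent of $(x_k,\hat x_k,\delta_k)$, so the three terms are uncorrelated. Hence the second moment of $(x_k,\hat x_k)$ satisfies (4) for the new compensator. Apply Lemma 1, and pad with zeros if the resulting order is less than $n$. ∎

### B. An Exactly Solvable Family

Fix a pole $p>1$ and a loss probability $\varepsilon\in(0,1)$, and put $\kappa=p^2-1$. Link $t$, for $t=1,\dots,m$, is described by vectors $a_t,h_t$ and a scalar $b_t$. The plant is

$$
\begin{aligned}
z_{k+1}&=pz_k+\sum_t b_t\,\gamma_{t,k}\,a_t^\top u_k,\\
s_{k+1}&=\sum_t h_t\,\gamma_{t,k}\,a_t^\top u_k,\\
q_{k+1}&=z_k,\qquad\qquad y_k=(s_k,q_k).
\end{aligned} \tag{5}
$$

The $\gamma_{t,k}\in\{0,1\}$ are independent and vanish with probability $\varepsilon$. The additive noises are omitted, since they do not enter the definition of stability. The unstable state $z$ is measured with a delay through $q$, while the faster sensors $s$ report mixtures of the delivered signals.

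Assume that $g=\sum_tb_ta_t\neq0$, and define

$$
\beta(u,\theta)=\sum_t(a_t^\top u)^2\left[b_t^2+\kappa(b_t-h_t^\top\theta)^2\right], \tag{6}
$$

$$
\rho(\theta)=\frac{\varepsilon}{1-\varepsilon}\,\kappa p^2\min_{g^\top u=1}\beta(u,\theta). \tag{7}
$$

The minimum is attained, since $\beta$ is a positive semidefinite quadratic form in $u$. The *fast gain* of a compensator is

$$
\theta=-\frac{1-\varepsilon}{\kappa}\,D^\top g, \tag{8}
$$

where $D$ is the block of $LK$ that multiplies $s$.

**Theorem 2.** *For the plant (5), compensatability and linear stabilizability are both equivalent to $\inf_\theta\rho(\theta)<1$. The set of fast gains of stabilizing compensators is exactly $\{\theta:\rho(\theta)<1\}$.*

*Proof.* Put

$$
U_k=(1-\varepsilon)g^\top u_k,\qquad d_{t,k}=(\gamma_{t,k}-1+\varepsilon)a_t^\top u_k,
$$

so that $z_{k+1}=pz_k+U_k+\sum_tb_td_{t,k}$. The $d_{t,k}$ have zero mean and are pairwise uncorrelated, with

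$$
\mathbb E[d_{t,k}^2]=\varepsilon(1-\varepsilon)\mathbb E[(a_t^\top u_k)^2].
$$

We use the identity

$$
U^2+\kappa(pz+U)^2=\kappa z^2+(pU+\kappa z)^2. \tag{9}
$$

*Necessity.* Take $z_0=1$, $s_0=0$, $q_0=0$, and a controller (3) for which $\sum_k\mathbb E[z_k^2]<\infty$. The conditional mean of $z_{k+1}$ given the losses before time $k$ is $pz_k+U_k$. Therefore $\mathcal E=\sum_k\mathbb E[U_k^2]$ is finite.

Regard the $d_{t,j}$ as inputs to the closed loop of the mean plant. Superposition gives

$$
U_k=\mathbb E[U_k]+\sum_{j<k}\sum_t\phi_{t,j}(k)d_{t,j},\qquad
z_k=\mathbb E[z_k]+\sum_{j<k}\sum_t\chi_{t,j}(k)d_{t,j},
$$

with deterministic impulse responses. They satisfy $\chi_{t,j}(k+1)=p\chi_{t,j}(k)+\phi_{t,j}(k)$ for $k>j$.

A unit impulse on link $t$ at time $j$ produces $z_{j+1}=b_t$ and $y_{j+1}=(h_t,0)$. The control first responds at time $j+2$. Thus

$$
\chi_{t,j}(j+2)=pb_t,\qquad \phi_{t,j}(j+2)=-\kappa h_t^\top\theta_j,
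$$

where $\theta_j$ is defined by (8) from $D_{j+2,j+1}$. Note that $\theta_j$ is the same for all links.

If $\mathbb E[d_{t,j}^2]>0$, orthogonality and $\mathbb E[z_k^2]\to0$ imply $\chi_{t,j}(k)\to0$. Sum (9) along this impulse response from time $j+2$, and keep only the first of the squares $(pU+\kappa z)^2$. This gives

$$
\sum_k\phi_{t,j}(k)^2\ge\kappa p^2\left[b_t^2+\kappa(b_t-h_t^\top\theta_j)^2\right].
$$

Summing (9) along the mean trajectory similarly gives $\sum_k(\mathbb E[U_k])^2\ge\kappa$. By orthogonality and (7),

$$
\mathcal E\ge\kappa+\varepsilon(1-\varepsilon)\kappa p^2\sum_j\mathbb E[\beta(u_j,\theta_j)]
\ge\kappa+\sum_j\rho(\theta_j)\mathbb E[U_j^2].
$$

As $\mathcal E$ is finite, $\rho(\theta_j)<1$ for some $j$. For a compensator, every $\theta_j$ equals the fast gain.

*Sufficiency.* Let $\rho=\rho(\theta)<1$, let $u^*$ attain the minimum in (7), and put $\bar h=\sum_th_ta_t^\top u^*$. Apply $u_k=u^*U_k/(1-\varepsilon)$, where

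$$
\hat z_k=p^2q_{k-1}+pU_{k-2}+U_{k-1},\qquad
U_k=-\frac\kappa p\hat z_k-\kappa\theta^\top(s_{k-1}-\bar hU_{k-2}).
$$

This is a compensator with state $(y_{k-1},U_{k-1},U_{k-2})$ and fast gain $\theta$. For any initial condition and $k\ge2$, substitution in (5) yields

$$
\begin{aligned}
z_k&=\hat z_k+\sum_tb_t(p\,d_{t,k-2}+d_{t,k-1}),\\
U_k&=-\frac\kappa p\hat z_k-\kappa\sum_th_t^\top\theta\,d_{t,k-2},\\
\hat z_{k+1}&=\frac1p\hat z_k+\sum_t(p^2b_t-\kappa h_t^\top\theta)\,d_{t,k-2}.
\end{aligned} \tag{10}
$$

The variable $\hat z_k$ depends only on losses before time $k-2$, so it is uncorrelated with every $d_{t,k-2}$. Squaring the last two lines and using (9), we obtain

$$
\mathbb E[U_k^2]+\kappa\mathbb E[\hat z_{k+1}^2]=\kappa\mathbb E[\hat z_k^2]+\rho\,\mathbb E[U_{k-2}^2].
$$

Summation over $k$ bounds the partial sums of $(1-\rho)\sum_k\mathbb E[U_k^2]$. Hence $U_k$ and $d_{t,k}$ tend to zero in mean square. By (10), so do $\hat z_k$ and $z_k$, and then so do all the remaining states. ∎

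### C. Encoding Polynomials

The function (6) is a sum of products of nonnegative quadratics, which is a restrictive form. We show that it can nevertheless represent any polynomial of degree at most two in each argument, up to a constant and a penalty term.

For $\alpha,\theta\in\mathbb R^N$, the penalty is

$$
W(\alpha,\theta)=\|\alpha\|^2\|\theta\|^2-2\alpha^\top\theta+1+5\|\alpha-\theta\|^2.
$$

The Cauchy–Schwarz inequality gives

$$
W\ge(\alpha^\top\theta-1)^2+5\|\alpha-\theta\|^2, \tag{11}
$$

and $W=0$ exactly when $\alpha=\theta$ is a unit vector. For a polynomial $G$, let $\|G\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** *Let $G(\alpha,\theta)$ have rational coefficients and degree at most two in each of the vectors $\alpha$ and $\theta$. Put $C=1+4\|G\|_1$. One can construct in polynomial time a plant (5) with $p=2$, inputs in $\mathbb R^{N+1}$ and $g=(1,0,\dots,0)$, such that*

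$$
12\,\beta\big((1,\alpha),\theta\big)=1+\frac{G+CW}{32NC}. \tag{12}
$$

*Proof.* All cones below consist of finite combinations with nonnegative rational weights. Let $\mathcal A$ be generated by the squares of rational affine functions of $\alpha$. Let $\mathcal B$ be generated by the functions $b^2+3(b-h^\top\theta)^2$ with rational $b,h$. Let $\mathcal C$ be generated by products of an element of $\mathcal A$ and an element of $\mathcal B$. Taking $h=0$ or $b=0$ shows that $\mathcal B$ contains $1$ and the squares of rational linear forms.

Put $\Omega_1=1+\|\alpha\|^2$, $\Omega_2=1+\|\theta\|^2$ and $\Omega=\Omega_1\Omega_2$. For monomials $\mu(\alpha)$ and $\nu(\theta)$ of degree at most two, we have

$$
\Omega_1\pm\mu\in\mathcal A,\qquad \Omega_2\pm\nu\in\mathcal B.
$$

These follow by completing squares, except in the case $\nu=\theta_i$, for which we use

$$
1\pm\theta_i+\theta_i^2=\tfrac16\left[1+3(1\pm\theta_i)^2\right]+\tfrac13+\tfrac12\theta_i^2.
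$$

Consequently,

$$
\Omega\pm\mu\nu=\tfrac12(\Omega_1+\mu)(\Omega_2\pm\nu)+\tfrac12(\Omega_1-\mu)(\Omega_2\mp\nu)\in\mathcal C.
$$

Summing over the monomials of $G$, and using $C/4\ge\|G\|_1$, gives $G+C\Omega/4\in\mathcal C$.

Next, $\mathcal C$ contains

$$
\begin{aligned}
E_i&=\tfrac12\sum_{\pm}(\alpha_i\pm2)^2\left[1+3(1\mp\theta_i/2)^2\right]\\
&=\tfrac34\alpha_i^2\theta_i^2+4\alpha_i^2+3\theta_i^2-12\alpha_i\theta_i+16.
\end{aligned}
$$

Comparing coefficients shows that

$$
W+16N-\tfrac14\Omega=\sum_iE_i+\tfrac34\sum_{i\ne j}\alpha_i^2\theta_j^2+\tfrac34\|\alpha\|^2+\tfrac74\|\theta\|^2+\tfrac34\in\mathcal C.
$$

We have therefore written

$$
\frac{G+CW+16NC}{384NC} \tag{13}
$$

explicitly as a sum of polynomially many terms $c\,\ell(\alpha)^2[b^2+3(b-h^\top\theta)^2]$, with $\ell$ affine and $c>0$.

A positive rational $i/j=ij/j^2$ is a sum of $O(1+\log ij)$ rational squares, by the binary expansion of $ij$. Decompose $c/2$ in this way. For each square $\lambda^2$, define $a$ by $a^\top(1,\alpha)=\lambda\ell(\alpha)$, and create the two links $(a,b,h)$ and $(-a,b,h)$. Together, these pairs contribute (13) to $\beta$ and nothing to $g$.

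Finally, add $96$ links with $a=(1/96,0,\dots,0)$, $b=1$ and $h=0$. They give the required $g$ and contribute $1/24$ to $\beta$. This proves (12). ∎

### D. Proof of Theorem 1

*Membership.* By Lemma 2 and the Lyapunov criterion, the system is compensatable if and only if there are real matrices $F,K,L,Y$, with $F$ of size $n\times n$, such that $X=I+YY^\top$ solves $X=\mathcal T(X)+I$. This is a polynomial system of polynomial size.

*Hardness.* We use two published facts.

1. Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is ∃ℝ-complete [19].
2. There is a polynomial $\pi$ with the following property. If an integer polynomial of degree at most four and description length $l$ is positive on the closed ball of radius two, then it is at least $2^{-2^{\pi(l)}}$ on that ball. This is a special case of the main bound of [20].

Take an instance of the first problem. Rescale the unknowns by $1/2$, append a slack coordinate to obtain a vector $\xi$, and add the equation $4\|\xi\|^2=1$. The question becomes whether an integer quadratic system $f_j(\xi)=0$ has a real solution, and every solution has norm $1/2$.

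Put $c_i=8^{-2^i}$. Applying the second fact to $\sum_jf_j^2$, we compute a polynomially bounded $r$ such that, if there is no solution, then

$$
\max_j|f_j(\xi)|>c_r\qquad\text{whenever }\|\xi\|\le2. \tag{14}
$$

Let $\alpha=(\xi,\eta_0,\dots,\eta_r,\tau)$. Let $\mathcal F$ consist of the polynomials $f_j(\xi)$, together with

$$
8\eta_0-1,\qquad \eta_{i+1}-\eta_i^2\quad(0\le i<r).
$$

For $f\in\mathcal F$, obtain $\tilde f(\alpha,\theta)$ by replacing one factor of each quadratic monomial by the corresponding coordinate of $\theta$. Then $\tilde f$ is affine in each argument and $\tilde f(\alpha,\alpha)=f(\alpha)$. Set

$$
M=\max_{f\in\mathcal F}\|f\|_1,\qquad \omega=\frac1{16(1+2M)},\qquad G=\sum_{f\in\mathcal F}\tilde f^2-\omega^2\eta_r^2.
$$

Construct the plant of Lemma 3 and take $\varepsilon=1/2$. It belongs to the class described in Theorem 1. The factor preceding the minimum in (7) is $12$. By Theorem 2 and (12), both notions of stabilizability are equivalent to

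$$
G+CW<0\quad\text{for some }(\alpha,\theta). \tag{15}
$$

Suppose that $\xi$ solves the system. Take $\eta_i=c_i$, choose $\tau$ so that $\|\alpha\|=1$, and put $\theta=\alpha$. Then $G+CW=-\omega^2c_r^2<0$.

Conversely, suppose that (15) holds. Since $C\ge1$, inequality (11) shows that

$$
|\tilde f(\alpha,\theta)|,\quad|\alpha^\top\theta-1|,\quad\|\alpha-\theta\|\quad\text{are all less than }\omega|\eta_r|. \tag{16}
$$

It follows that

$$
\|\alpha\|^2=\alpha^\top\theta+\alpha^\top(\alpha-\theta)\le1+\omega\|\alpha\|+\omega\|\alpha\|^2,
$$

so $\|\alpha\|\le2$. For every $f\in\mathcal F$ we then have

$$
|f(\alpha)|\le|\tilde f(\alpha,\theta)|+2M\|\alpha-\theta\|\le\delta,\qquad\text{where }\delta=|\eta_r|/16\le1/8.
$$

We claim that $|\eta_i|\le c_i+2\delta$ for all $i$. This holds for $i=0$, and the induction step is

$$
|\eta_{i+1}|\le(c_i+2\delta)^2+\delta=c_{i+1}+\delta(4c_i+4\delta+1)\le c_{i+1}+2\delta.
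$$

At $i=r$ the claim gives $|\eta_r|\le8c_r/7$, whence $\delta<c_r$. Thus (14) fails, and the system has a solution. ∎

### E. The Stabilizing Gains

The construction also shows what the stabilizing compensators can look like.

**Corollary 1.**

*(a) For each $r\ge1$ there is a compensatable plant, of description length polynomial in $r$, for which every stabilizing compensator with rational entries needs at least $2^r$ bits when these entries are written as fractions.*

*(b) Let $V$ be any subset of the unit sphere defined by finitely many rational quadratic equations. There is a plant (5) for which the set of stabilizing fast gains decreases to exactly $V$ as $\varepsilon\uparrow1/2$.*

*Proof.* (a) Use the preceding construction without $\xi$ and the $f_j$. The plant is compensatable. By Theorem 2, the fast gain of any stabilizing compensator satisfies (15) for some $\alpha$. By (16) and the bound on $\eta_r$, its coordinate corresponding to $\eta_r$ is nonzero and has magnitude at most $2c_r$. By (8), some entry of $LK$ is then nonzero with magnitude at most $12c_r\le2^{-2^r}$. The product of the denominators in $L$ and $K$ is therefore at least $2^{2^r}$.

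(b) Apply Lemma 3 to $G=\sum\tilde f^2$, summed over the equations defining $V$. By (12), $\rho(\theta)<1$ for every $\varepsilon<1/2$ if and only if $\min_\alpha(G+CW)=0$. This holds exactly when $\theta\in V$. ∎

## IV. Application to Control over Lossy Links

### A. Link Model and Critical Loss Probability

The links in Theorem 1 carry prescribed combinations of the commands. In the usual networked model, the controller chooses a separate command for each actuator:

$$
x_{k+1}=Ax_k+B'\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{m,k})u_k+w_k,\qquad y_k=Hx_k+v_k. \tag{17}
$$

The losses are independent, have a common probability $\varepsilon$, and are not acknowledged. Let $\varepsilon^*$ be the supremum of the loss probabilities for which (17) is compensatable.

The plant (5) has this form when $a_t$ is the $t$th unit vector and $b_t=1$. The minimization in (7) is then explicit. Writing

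$$
\Psi(\theta)=\sum_{t=1}^m\frac1{1+\kappa(1-h_t^\top\theta)^2},\qquad \Psi^*=\sup_\theta\Psi(\theta),
$$

we have $\min_{g^\top u=1}\beta(u,\theta)=1/\Psi(\theta)$. By Theorem 2, $\theta$ is a stabilizing fast gain if and only if

$$
\Psi(\theta)>\kappa p^2\frac{\varepsilon}{1-\varepsilon}. \tag{18}
$$

Consequently,

$$
\varepsilon^*=\frac{\Psi^*}{\Psi^*+\kappa p^2}. \tag{19}
$$

### B. Hardness with One Unstable Pole

**Theorem 3.** *Consider plants (17) with rational data in which $A$ has a simple integer eigenvalue $p\ge2$ and no other nonzero eigenvalue.*

*(a) Compensatability and linear stabilizability are strongly NP-hard. This remains true if we fix $p=2$, and also if we instead fix $\varepsilon=1/2$.*

*(b) With $p$ part of the input, it is NP-hard to approximate $\varepsilon^*$ within any constant factor.*

*Proof.* (a) We reduce from positive one-in-three satisfiability, which is NP-complete [21]. An instance has $N\ge1$ Boolean variables and $c$ triples of variables. It asks for an assignment with exactly one true variable in each triple.

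Let $\theta=(\theta_0,\dots,\theta_N)$ and let $R\ge3N$ be an integer. Define the links by

$$
h_t^\top\theta=\theta_0+(8N+4)\ell_t(\theta),
$$

using the following linear forms:

- $R$ links have $\ell_t=0$.
- Each variable $j$ has two links, with forms $\theta_j$ and $\theta_j-\theta_0$.
- Each triple $\{i,j,l\}$ has one link, with form $\theta_i+\theta_j+\theta_l-\theta_0$.

Put $T=R+N+c$, so that there are $T+N$ links. Each contributes a number in $(0,1]$ to $\Psi$. A satisfying assignment, with $\theta_0=1$, makes $T$ contributions equal to one. Hence $\Psi^*>T$ in that case.

Suppose that there is no satisfying assignment. We show that $\Psi(\theta)<T$ for all $\theta$. If $|\theta_0-1|\ge1/2$, then $\kappa\ge3$ gives

$$
\Psi(\theta)\le\tfrac47R+2N+c<T.
$$

Otherwise, call a link *bad* if $|\ell_t(\theta)|\ge\theta_0/4$. A bad link has $|1-h_t^\top\theta|\ge N$, and so contributes at most $1/(1+3N^2)\le1/(4N)$. At least one of the two links of each variable is bad.

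If only $N$ links were bad, every $\theta_j/\theta_0$ would be at distance less than $1/4$ from $\{0,1\}$. The sum of these ratios over each triple would be at distance less than $1/4$ from $1$. Rounding would then give a satisfying assignment. So at least $N+1$ links are bad, and

$$
\Psi(\theta)\le T+N-(N+1)\left(1-\frac1{4N}\right)<T.
$$

It remains to make the right side of (18) equal to $T$. For $p=2$, take $R=3N$ and $\varepsilon=T/(T+12)$. For $\varepsilon=1/2$, take the least $p\ge2$ with $\kappa p^2\ge4N+c$, and $R=\kappa p^2-N-c$. All numerators and denominators are polynomially bounded.

(b) We use the following result of [22]. For each fixed $\delta\in(0,1/2)$, given $m$ nontrivial linear equations with integer coefficients, it is NP-hard to distinguish $\nu\ge(1-\delta)m$ from $\nu\le\delta m$. Here $\nu\geq 1$ is the largest number of the equations that have a common real solution.

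Translate the unknowns by $(Q,Q^2,\dots)$, where the integer $Q$ exceeds the magnitude of every coefficient and right side by at least two. All right sides become nonzero. After division, the equations read $h_t^\top\theta=1$.

An inconsistent subsystem has a rational certificate $\lambda$ of polynomial bit length, with $\sum_t\lambda_th_t=0$ and $\sum_t\lambda_t=1$. Then $\sum_t\lambda_t(1-h_t^\top\theta)=1$ for every $\theta$. Hence we can compute $\Delta\in(0,1]$, of polynomial bit length, such that for every $\theta$ the equations with residual below $\Delta$ are consistent. It follows that

$$
\nu\le\Psi^*\le\nu+\frac{m}{\kappa\Delta^2}.
$$

Choose $p$, of polynomial bit length, with $\kappa\ge m/\Delta^2$. Then $\Psi^*\le2\nu$ and $\Psi^*\le m\le\kappa p^2$. By (19),

$$
\nu/2\le\kappa p^2\varepsilon^*\le2\nu.
$$

For small enough $\delta$, a constant-factor approximation of $\varepsilon^*$ distinguishes the two cases. ∎

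### C. The Coupled Riccati Equations

Let $A$ and $H$ be deterministic, let all cost weights and noise covariances be identity matrices, and put $\tilde B_k=B_k-B$. The iteration of [5], in the form given in [6, Sec. III], acts on quadruples $(P,\hat P,S,\hat S)$ of positive semidefinite matrices. It computes the gains

$$
\begin{aligned}
L&=-\big(I+B^\top PB+\mathbb E[\tilde B_k^\top(P+\hat P)\tilde B_k]\big)^{-1}B^\top PA,\\
K&=ASH^\top(I+HSH^\top)^{-1},
\end{aligned}
$$

and the updates

$$
\begin{aligned}
P^+&=I+A^\top P(A+BL),\\
\hat P^+&=(A-KH)^\top\hat P(A-KH)-A^\top PBL,\\
S^+&=I+(A-KH)SA^\top+\mathbb E[\tilde B_kL\hat SL^\top\tilde B_k^\top],\\
\hat S^+&=(A+BL)\hat S(A+BL)^\top+KHSA^\top.
\end{aligned} \tag{20}
$$

This map is continuous and preserves positive semidefiniteness. Its convergence for compensatable systems is asserted in [5] on the basis of a homotopy from the deterministic case, and is restated in [6].

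**Theorem 4.** *The plant*

$$
A=\begin{pmatrix}2&0&0\\0&0&0\\1&0&0\end{pmatrix},\quad
B_k=\begin{pmatrix}\gamma_{1,k}&\gamma_{2,k}\\\gamma_{1,k}&-\gamma_{2,k}\\0&0\end{pmatrix},\quad
H=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},
$$

*with independent losses of probability $1/13$, has a stabilizing compensator of order three. Nevertheless, (20) does not converge from zero, or from any quadruple of nonnegative multiples of $I$. It also does not have a unique positive semidefinite fixed point.*

*Proof.* This is the plant of Sec. IV-A with $p=2$, $h_1=1$ and $h_2=-1$. Condition (18) is $\Psi(\theta)>1$, and

$$
\Psi(\pm1)=14/13,\qquad\Psi(0)=1/2.
$$

The plant is thus compensatable, with order three by Lemma 2, but no compensator with fast gain zero stabilizes it.

Let $J=\operatorname{diag}(1,-1,1)$ and $J_y=\operatorname{diag}(-1,1)$, and let $\Pi$ exchange the two inputs. Then $JAJ=A$, $J_yHJ=H$, and $JB_k\Pi$ has the law of $B_k$. Conjugating all four matrices by $J$ therefore commutes with (20), and changes the gains to $\Pi LJ$ and $JKJ_y$.

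A limit from one of the stated initial conditions would be a fixed point invariant under this conjugation. The same is true of a unique positive semidefinite fixed point. It suffices to show that no invariant positive semidefinite fixed point exists.

At such a point, $LK=\Pi LKJ_y$. The two entries in the first column of $LK$ then sum to zero, so the fast gain is zero.

Now consider the compensator $(A+BL-KH,K,L)$, and put $e_k=x_k-\zeta_k$. Its closed loop is

$$
\begin{aligned}
e_{k+1}&=(A-KH)e_k+\tilde B_kL\zeta_k+w_k-Kv_k,\\
\zeta_{k+1}&=(A+BL)\zeta_k+K(He_k+v_k).
\end{aligned}
$$

Suppose that $(e_k,\zeta_k)$ has second moment $\operatorname{diag}(S,\hat S)$. Since $(A-KH)SH^\top=K$, the next cross moment is zero, and the next diagonal blocks are $S^+$ and $\hat S^+$. At a fixed point this second moment is therefore stationary. In the coordinates $(x,\zeta)$ it satisfies (4) with equality. Lemma 1 then gives a stabilizing compensator with fast gain zero, which is a contradiction. ∎

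### D. Discussion

Formula (18) explains the difficulty. The statistic $\theta^\top s$ correctly reports the effect on $z$ of a loss on link $t$ precisely when $h_t^\top\theta=1$. If all these equations can hold together, then $\Psi^*=m$ and the contributions of the links simply add.

Otherwise, the estimator must choose which links to monitor well. The controller prefers the links that are well monitored, and the estimator prefers the links that are heavily used. For large $p$, the best joint choice is a largest consistent subsystem of the equations. In Theorem 4 there are two equally good choices, and a design that treats the links symmetrically cannot make either of them.

## V. Conclusion

Compensatability of systems with white random modes is ∃ℝ-complete. It remains strongly NP-hard for a deterministic plant with one unstable pole and separately commanded lossy actuators. Unless P = NP, there is consequently no general polynomial-time test, although the filtering and state-feedback problems are each tractable. The coupled Riccati iteration can fail with only three states.

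Two questions are not settled here. For the model (17), we have shown that compensatability is NP-hard and belongs to ∃ℝ, but not that it is ∃ℝ-complete. Also, our converse applies only to linear controllers, and nonlinear controllers are known to do better in other problems with multiplicative noise [23].
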